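# Testing Every Identifiable Edge by Truncations

Claude

*Autonomous unpublished manuscript*

## Abstract

We study whether an observational distribution decides the presence of an edge in a causal diagram with hidden variables, when the diagram is only known to contain the true one. Shpitser, Richardson and Robins characterized the edges decided by a dormant independence between their endpoints, and left open whether other methods decide more. They do, already on four variables. For arbitrary finite state spaces, we characterize the edges that can be decided by any method for almost all parameter values. The criterion is computed in polynomial time by an iteration whose first step is the earlier condition. Every such edge in a diagram on $n$ variables is decided by at most $n^2$ conditional independence tests in truncated distributions. If some edges are also known to be present, recognizing the decidable edges becomes coNP-hard.

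## 1 Introduction

Causal discovery infers features of a causal diagram from constraints on the observed distribution [Spirtes *et al.*, 1993]. With hidden variables, these include equalities that become conditional independences only after an intervention [Robins, 1986], [Verma and Pearl, 1990]. Such dormant independences can reveal extraneous edges in a *valid* diagram, meaning one that contains the true diagram [Shpitser and Pearl, 2008].

The edges that can be tested in this way were characterized in [Shpitser *et al.*, 2009]. That paper also showed that the tests need only *truncations*, which divide a distribution by one of its conditionals. Its characterization concerns one method, namely testing the two endpoints for independence in an identifiable interventional distribution. It expressly makes no claim about other methods.

Later work described the constraints themselves. They define the nested Markov model [Richardson *et al.*, 2023], which accounts for all equality constraints on discrete variables [Evans, 2018]. Two variables have a nested constraint between them exactly when they are not *densely connected* [Shpitser *et al.*, 2018], [Evans, 2021]. This suggests that an edge can be tested exactly when its endpoints are not densely connected after its removal. For directed edges, that is again the 2009 condition.

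We show that this condition is not necessary, and give one that is necessary and sufficient over all methods, including those that use inequality constraints (Theorem 2). We then show that $n^2$ tests after truncations decide every edge that meets it, with no bound on degrees or on the extent of confounding (Theorem 3). Identification is generic throughout, so a null set of parameters is ignored. For bidirected edges the criterion turns out to be dense connection itself, and that case is a short step from the results above. The directed case is the main content.

Our tests use a third variable as an instrument. For ordinary independences this idea appears in [Entner *et al.*, 2013]: $X$ has no effect on $Y$ if, given some set, a covariate depends on $X$ but not on $Y$. A Verma constraint involving a third variable is used to test front-door assumptions in [Bhattacharya and Nabi, 2022]. The new step is that a candidate instrument which fails can be removed by an intervention, using a formula found from the data.

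## 2 An Example of Testing with an Instrument

Let $G$ have the edges
$$z\to w\to X\to Y,\qquad z\leftrightarrow w,\qquad z\leftrightarrow X,\qquad w\leftrightarrow Y,$$
and let $e$ be $X\to Y$. The four variables form a $Y$-rooted C-tree, so the test of [Shpitser *et al.*, 2009] does not apply. Yet $e$ is decided whenever the distribution is faithful, in the ordinary sense, to a subgraph of $G$.

Suppose first that $z$ and $X$ are dependent. If $e$ is present, it extends an open path between $z$ and $X$, so $z$ and $Y$ are dependent. If $e$ is absent, they are independent.

Suppose instead that $z$ and $X$ are independent. Then $z\leftrightarrow X$ is extraneous, and $e$ is absent exactly when $X\perp\!\!\!\perp Y\mid w$.

So either $z$ serves as an instrument, or its failure to do so removes the obstacle to a direct test. This example needs no assumption beyond those of the 2009 paper.

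### 2.1 An Instrument That Needs a Truncation

Now let $G$ consist of $e$ and the edges
$$z\to u\to w\to Y,\qquad Y\leftrightarrow u\leftrightarrow z\leftrightarrow X\leftrightarrow w.$$
Again all the variables form a $Y$-rooted C-tree. With or without $e$, every other variable has a path into $Y$ whose interior vertices are colliders and ancestors of $Y$. No d-separation statement can then mention $Y$, so $G$ and $G-e$ have the same d-separations. We will see that $e$ is nevertheless identified.

## 3 Preliminaries

The set $V$ consists of $n$ observed variables, and $s\in V$ has $k_s\ge2$ states. A *diagram* has directed and bidirected edges, possibly both between the same pair, and no directed cycle. A subgraph $H\subseteq G$ keeps all the vertices, while $H[S]$ is the graph induced on $S$.

A nonempty set $C$ is *connected* if the bidirected edges of $H[C]$ connect it. Maximal connected sets are *C-components*. A *sink* of $C$ is a member with no child in $C$. We write $Pa(C)$ for the parents of members of $C$, and count a vertex among its own ancestors.

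A *model* of $H$ has one hidden variable for each bidirected edge, which is a parent of both endpoints. The hidden variables are independent and have $N\ge2$ states each. All conditional probability tables are strictly positive. The tables form an open polytope $\Theta_N(H)$, and the observed distribution $P_\theta$ is polynomial in $\theta\in\Theta_N(H)$. A table may ignore some arguments, so a model of a subgraph of $H$ gives a model of $H$.

**Definition 1 (generic identification)** *An edge $e$ is generically identified in $G$ if there is a map $\delta$ from distributions to $\{0,1\}$ with the following property. For every $H\subseteq G$, all large $N$, and almost every $\theta\in\Theta_N(H)$, we have $\delta(P_\theta)=1$ exactly when $e\in H$.*

To *truncate $s$ given $Z$*, where $s\notin Z$, is to replace a positive distribution $q$ by the distribution $q/(k_s\,q(s\mid Z))$. To *erase* $s$ is to truncate it given all other variables. This marginalizes $s$ and restores it as an independent uniform variable. A *truncation constraint* states that a conditional independence holds after a specified finite sequence of truncations.

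**Definition 2 (truncation faithfulness)** *A model of $H$ is truncation faithful if every truncation constraint that it satisfies holds in all models of $H$.*

The identifiable faithfulness of [Shpitser *et al.*, 2009] concerns interventional distributions only. Definition 2 also covers truncations with no causal meaning, but it still excludes only a null set. Let $\mathcal Z(H)$ be the Zariski closure of the observed distributions of all models of $H$.

**Lemma 1** *The set $\mathcal Z(H)$ is irreducible. For all large $N$, the image of $\Theta_N(H)$ is Zariski dense in it, and almost every $\theta\in\Theta_N(H)$ is truncation faithful.*

*Proof:* The images increase with $N$, because a hidden state can be split. Their Zariski closures are irreducible and of bounded dimension, so they stabilize. After clearing positive denominators, a truncation constraint is a system of polynomial equations in $P$. If it fails in some model, then for large $N$ it holds only on a proper algebraic subset of $\Theta_N(H)$. There are countably many constraints. □

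For $S\subseteq V$, let $Q[S]$ be the distribution of $S$ under intervention on $V\setminus S$. It is the product of the tables of $S$, averaged over the hidden variables, and is a function of $S\cup Pa(S)$. Let $P_S\propto Q[S]$ be the joint distribution when $V\setminus S$ is set uniformly at random.

Fix a topological order. For $s\in S$, let $D^S_s$ be the C-component of $s$ in the graph that $H$ induces on $s$ and its predecessors in $S$. We use three identities from [Tian and Pearl, 2002].

- **(Q1)** If no vertex of $M\subseteq S$ has a child in $S\setminus M$, then $\sum_M Q[S]=Q[S\setminus M]$. Thus erasing $M$ turns $P_S$ into $P_{S\setminus M}$.
- **(Q2)** If $S$ and $S'$ are disjoint and no bidirected edge joins them, then $Q[S\cup S']=Q[S]\,Q[S']$.
- **(Q3)** Under $P_S$, the conditional of $s\in S$ given its predecessors is $Q[D_s^S]/Q[D_s^S\setminus\{s\}]$.

Truncating $s$ given its predecessors replaces one chain rule factor by a constant and leaves the others unchanged. So (Q3) has the following consequence.

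- **(Q4)** If $E\subseteq S$ is disjoint from $D_s^S$ for every $s\in S\setminus E$, then truncating each member of $E$ given its predecessors turns $P_S$ into $P_{S\setminus E}$.

Finally, say that $C$ *spans* $I$ in $H$ if $C$ is connected and
$$\operatorname{sinks}(C)\subseteq I\subseteq C\cup Pa(C).$$
Let $\mathcal A(H)$ be the family of spanned sets. These are the parameterizing sets of [Evans, 2018]. His definition restricts $C$ to intrinsic sets, which gives the same family by his Proposition 3.6.

**Theorem 1 (Evans)** $\displaystyle \dim\mathcal Z(H)=\sum_{I\in\mathcal A(H)}\ \prod_{s\in I}(k_s-1).$

Evans allows arbitrary hidden variables. This does not change $\mathcal Z(H)$, since the resulting distributions are limits of ours.

## 4 Complete Edge Identification

Let $e$ be $X\to Y$ or $X\leftrightarrow Y$, with the endpoints named so that $Y$ is not an ancestor of $X$. Put $G'=G-e$, and let $S_0$ be the set of ancestors of $\{X,Y\}$ in $G$. Then $Y$ has no child in $S_0$. We fix a topological order of $G$ in which $S_0$ comes first and ends with $Y$.

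**Definition 3 (core)** *Let $Y\in S\subseteq S_0$. A vertex $v\in S_0$, not necessarily in $S$, is linked within $S$ if some $C\subseteq S$ spans $\{v,Y\}$ in $G'$. Define*
$$S_{i+1}=\{v\in S_i: v\text{ is linked within }S_i\}.$$
*The limit $S_\infty$ of this decreasing sequence is the core.*

Any such $C$ contains $Y$, and $Y$ itself is always linked. A vertex linked within a set is linked within every larger set. Hence the core is the largest set all of whose members are linked within it.

**Theorem 2** *For every diagram $G$, edge $e$, and choice of finite state spaces, the following are equivalent.*

*(a) The edge $e$ is generically identified in $G$.*

*(b) Subgraphs of $G$ that disagree on $e$ never have truncation faithful models with the same observed distribution.*

*(c) Either $e$ is directed and $X\notin S_\infty$, or $e$ is bidirected and $X\notin S_1$.*

*(d) An algorithm given $G$ decides $e$ in every truncation faithful model of a subgraph of $G$, using at most $n^2$ conditional independence tests, each after at most $n-1$ truncations.*

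*Condition (c) can be checked in time $O(n^5)$.*

To compare this with the earlier criterion, let $T_y$ be the largest connected set in $G$ whose only sink is $Y$. Theorem 4 of [Shpitser *et al.*, 2009] tests a directed edge $e$ when $X\notin T_y$ and $e$ is the only directed edge from $X$ into $T_y$. This says exactly that $X\notin S_1$. Indeed, if the condition fails, then $T_y$ spans $\{X,Y\}$ in $G'$. Conversely, a set spanning $\{X,Y\}$ in $G'$ has $Y$ as its only sink in $G$. It therefore lies in $T_y$, and the condition fails.

In both examples of Section 2, the first step removes $z$ and the second removes $X$. No fixed number of steps suffices in general. Put $z_r=X$, and for $1\le i\le r$ take the edges
$$z_{i-1}\to w_i\to z_i,\qquad z_{i-1}\leftrightarrow w_i,\qquad z_{i-1}\leftrightarrow z_i,\qquad w_i\leftrightarrow Y.$$
Each $w_i$ stays linked, and $\{Y,w_i,z_{i-1},z_i\}$ links $z_i$ as long as $z_{i-1}$ remains. The first remaining $z_i$ is not linked. So $X$ is removed only at step $r+1$.

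The necessity of (c) rests on the following lemma.

**Lemma 2** *Let $H_0\subseteq H_1$ and $\mathcal A(H_0)=\mathcal A(H_1)$. For all large $N$, any two sets of full measure in $\Theta_N(H_0)$ and $\Theta_N(H_1)$ contain parameters with the same observed distribution.*

*Proof:* The sets $\mathcal Z(H_0)\subseteq\mathcal Z(H_1)$ are irreducible, and by Theorem 1 they have the same dimension $d$. So they are equal. By Lemma 1, a general $\theta_0\in\Theta_N(H_0)$ maps to a nonsingular point $P$ of this set, and the parameterization has rank $d$ at $\theta_0$.

The parameterization of $H_0$ factors through that of $H_1$, so the latter also has rank $d$ at the corresponding point. Both maps are thus submersions onto the same $d$-dimensional manifold near $P$. By Fubini's theorem, each sends a set of full measure to a set containing almost every point of that manifold near $P$. The two images must meet. □

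*Proof of Theorem 2:* Clearly (d) implies (b), and (b) implies (a) by Lemma 1. Section 5 proves that (c) implies (d) and gives the time bound. It remains to assume that (c) fails, and to find $H_0\subseteq G'$ with $\mathcal A(H_0)=\mathcal A(H_0+e)$. Lemma 2 then contradicts (a). Adding an edge cannot destroy a spanning set, so only one inclusion needs proof.

Suppose first that $X\in S_\infty$. Let $H_0$ consist of the edges of $G'[S_\infty]$. For each $v\in S_\infty$, choose $C_v\subseteq S_\infty$ spanning $\{v,Y\}$. If $Y\in I\subseteq S_\infty$, then $\bigcup_{v\in I}C_v$ is connected through $Y$ and has all its sinks in $I$. So it spans $I$ in $H_0$.

Now let $C$ span $I$ in $H_0+e$. If $Y\in C$, then $Y$ is a sink of $C$, so $Y\in I\subseteq S_\infty$ and the previous paragraph applies. If $Y\notin C$, then $C$ already spans $I$ in $H_0$.

In the remaining case, $e$ is bidirected and $X\in S_1\setminus S_\infty$. Let $C_X$ span $\{X,Y\}$ in $G'$. Then $X\in C_X$, for otherwise $Y$ would be its only sink, and $C_X$ would link every member of $C_X\cup\{X\}$, putting $X$ in the core.

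Take $H_0=G'$. Suppose $C$ spans $I$ in $G$ but not in $G'$. Then $X,Y\in C$. The set $C\cup C_X$ is connected in $G'$, and each of its sinks is a sink of $C$. So it spans $I$ in $G'$. □

## 5 Sufficiency of Adaptive Truncations

The algorithm works in rounds. A round starts with a set $R$, where $Y\in R\subseteq S_0$, and with the distribution $P_R$. It selects a candidate instrument $z\in S_0\setminus\{Y\}$ and divides $R$ into layers.

Put $T_0=R$. For $j\ge1$, let $A_j$ be the set of ancestors of $\{Y,z\}\cap T_{j-1}$ in $G'[T_{j-1}]$, and let $T_j$ be the C-component of $Y$ in $G'[A_j]$. Layer $j$ consists of
$$M_j=T_{j-1}\setminus A_j\qquad\text{and}\qquad E_j=A_j\setminus T_j.$$
Stop when $T_j=T_{j-1}$, and call this set $T$. With $M=\bigcup_j M_j$ and $E=\bigcup_j E_j$, the sets $M,E,T$ partition $R$, and $z\notin M$. In $G'$, no vertex of $M_j$ has a child in $A_j$, and no bidirected edge joins $E_j$ to $T_j$ or to another $E_i$.

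**Lemma 3** *The vertex $z$ is linked within $R$ if and only if $z\in T\cup Pa(T)$ in $G'$.*

*Proof:* The set $T$ is connected, contains $Y$, and has its sinks in $\{z,Y\}$. This gives one direction. Conversely, let $C\subseteq T_{j-1}$ span $\{z,Y\}$. Every member of $C$ has a directed path in $C$ to a sink, so $C\subseteq A_j$. Since $C$ is connected and contains $Y$, we get $C\subseteq T_j$. By induction, $C\subseteq T$. □

This check takes time $O(n^3)$. The core needs at most $n^2$ checks, which gives the time bound in Theorem 2.

Starting from $P_R$, go through the layers in increasing order, and truncate each $s\in E_j$ given its predecessors outside $M_1\cup\dots\cup M_j$. Let $f_s$ be the conditional used for $s$, and let $P^*$ be the final distribution. The variables of $M$ are retained, so $P^*$ need not be an interventional distribution. The full algorithm is in Fig. 1.

---

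function **Decide-Edge**$(P,G,e)$

INPUT: a distribution $P$, a valid diagram $G$, and an edge $e$ satisfying (c).

OUTPUT: PRESENT or ABSENT.

1. Let $R=S_0$, and erase $V\setminus R$ to obtain $P_R$.
2. If $X$ is not linked within $R$, let $z=X$. Otherwise choose $z\in R$ that is not linked within $R$.
3. Compute the layers and $P^*$. Let $L=((V\setminus R)\cup E)\setminus\{z\}$.
4. Let $B$ be the set of $m\in M$ that are dependent on $z$ given $L$ in $P^*$.
5. If $X\in B\cup\{z\}$, stop. Return ABSENT if $Y\perp\!\!\!\perp z\mid L$ in $P^*$, and PRESENT if not.
6. Let $B'$ consist of $z$ and those $s\in E\setminus\{z\}$ for which $f_s$ depends on some variable of $B\cup\{z\}$.
7. Go back to $P_R$. For $j=1,2,\dots$, erase $B\cap M_j$, and then truncate each member of $B'\cap E_j$ given all its predecessors.
8. Replace $R$ by $R\setminus(B\cup B')$, take the result of line 7 as $P_R$, and go to line 2.

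Figure 1: An algorithm that decides every generically identified edge.

---

The choice in line 2 is always possible. If $X$ and all of $R$ were linked within $R$, then $R\cup\{X\}$ would lie in the core, contrary to (c). By Lemma 3, the chosen $z$ lies in $E$ whenever it lies in $R$. If $e$ is bidirected, then $z=X$ in the first round, and the algorithm stops there.

From now on, $H\subseteq G$ is the true diagram, and $D_s=D_s^E$ is computed in $H$. The layers were built without $e$, so we first check what the truncations do when $e$ may be present.

**Lemma 4** *In every model of $H$, we have $P^*\propto Q[R]/Q[E]$, and $f_s=Q[D_s]/Q[D_s\setminus\{s\}]$ for all $s\in E$.*

*Proof:* No truncation involves $Y$. Assume inductively that, before layer $j$, summing out $Y$ and $M_1,\dots,M_{j-1}$ leaves a margin proportional to $Q[T_{j-1}\setminus\{Y\}]$. For $j=1$ this is (Q1).

The edge $e$ plays no role in this margin. Summing out $M_j$ as well therefore leaves, by (Q1) and (Q2), a margin proportional to
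$$Q[A_j\setminus\{Y\}]=Q[E_j]\,Q[T_j\setminus\{Y\}].$$
The truncations of layer $j$ remove the chain rule factors of $E_j$ from this margin. By (Q3), these are the stated $f_s$, and their product is $Q[E_j]$. This continues the induction. Finally, $\prod_jQ[E_j]=Q[E]$ by (Q2). □

To establish dependences we use parity models, in the manner of [Shpitser and Pearl, 2006] and [Evans, 2021].

**Lemma 5** *Let $v_0,\dots,v_l$, with $l\ge1$, be a path in $H$ whose $i$th edge is $v_{i-1}\leftarrow v_i$ or $v_{i-1}\leftrightarrow v_i$. Let $J$ consist of $v_l$ and every $v_i$ for which the $i$th edge is bidirected. Some model of $H$ has the following properties.*

*(i) Let $S$ contain the path, except possibly $v_l$ if the last edge is directed. Let $Z$ meet the path exactly in $J\setminus\{v_l\}$. Then $v_0$ and $v_l$ are dependent given $Z$ in $P_S$.*

*(ii) If a set $F$ meets the path only within $J$, then $Q[F]$ depends only on the variables in $F$.*

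*Proof:* Split each state space into two nonempty blocks with signs $\sigma=\pm1$. Given its sign, a variable is uniform in its block. Only the edges of the path will act. Each bidirected edge of the path carries a uniform hidden sign, and each vertex with no arrowhead from the path gets an independent uniform sign. Every other vertex gets the product of the signs of its observed and hidden parents on the path, times an independent sign $\eta$ of mean $1/2$.

Multiplying along the path gives
$$\sigma(v_0)=\prod\eta\cdot\prod_{v\in J}\sigma(v).$$
If the $i$th edge is bidirected, its hidden sign is a factor of $\sigma(v_i)$ and affects no $v_h$ with $h>i$. So the signs of these $v_i$ are independent and uniform, given the $\eta$'s and the parentless observed variables. This remains true under intervention on other variables, which proves (ii).

Under $P_S$, the conditional mean of $\sigma(v_0)$ given $Z$ and $v_l$ is therefore a positive constant times $\prod_{v\in J}\sigma(v)$. This depends on $v_l$, proving (i). □

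We can now say what the tests detect. Write $v\rightsquigarrow w$ in either of two cases:

- $w\in M\cup\{z\}$, and $H$ contains $v\leftarrow w$;
- $w\in E$, and $H$ contains $v\leftrightarrow w$.

Call $v\ne z$ *exposed* if there is a chain $v\rightsquigarrow\dots\rightsquigarrow z$.

**Lemma 6** *Suppose the truncations made before a round produce $P_R$ in every model of $H$. Then the following hold in a truncation faithful model.*

*(i) The set $B$ consists of the exposed vertices of $M$.*

*(ii) If line 5 returns an answer, it is correct.*

*(iii) If line 6 is reached, then $s\in E$ lies in $B'$ exactly when $D_s\cup Pa(D_s)$, taken in $H$, meets $B\cup\{z\}$.*

*Proof:* We first prove the independences. Suppose $e\notin H$. Let $C\subseteq(M\cup E)\setminus\{z\}$ be closed under $\rightsquigarrow$. Then $z\notin C\cup Pa(C)$. Also, $M\setminus C$ has no child in $C$, and no bidirected edge joins $E\setminus C$ to $C$. We claim that
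$$\sum_{M\setminus C}P^*\ \propto\ \frac{Q[T\cup C]}{Q[E\cap C]}.\tag{1}$$

By Lemma 4 and (Q2), $P^*$ is proportional to
$$\frac{1}{Q[E\cap C]}\cdot\frac{Q[T_{j-1}\cup C]}{\prod_{i\ge j}Q[E_i\setminus C]}$$
with $j=1$. For any $j$, neither denominator depends on $M_j\setminus C$. Summing over that set turns the numerator into
$$Q[A_j\cup C]=Q[E_j\setminus C]\,Q[T_j\cup C],$$
by (Q1) and (Q2). Cancelling gives the same expression with $j+1$ in place of $j$, and (1) follows.

By Lemma 3, the right side of (1) does not involve $z$. So $z$ is independent of all the other variables in that margin. Taking $C$ empty gives $Y\perp\!\!\!\perp z\mid L$. For an unexposed $m\in M$, let $C$ consist of $m$ and everything reachable from it by $\rightsquigarrow$. This gives $m\perp\!\!\!\perp z\mid L$.

The conclusion about $m$ also holds if $e\in H$. By Lemma 4, the margin of $P^*$ without $Y$ does not involve the table of $Y$. So it is also the margin obtained from a model of $H-e$.

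Next, let $v\in M\cup\{Y\}$ be exposed. A shortest chain from $v$ to $z$ is a path as in Lemma 5, and $J\setminus\{z\}$ is exactly the set of its vertices in $L$. In the parity model, $v$ and $z$ are dependent given $L$ in $P_R$. Moreover, $Q[E]$ depends only on $E\subseteq L\cup\{z\}$, so dividing by it does not change the conditional of $v$ given $L$ and $z$. The dependence thus holds in $P^*$ for this model, and hence for every truncation faithful model. This proves (i).

If $e\in H$ and $X\in B\cup\{z\}$, then $Y\rightsquigarrow X$, so $Y$ is exposed. Together with the independence proved for $e\notin H$, this gives (ii).

For (iii), the case $s=z$ is immediate, so let $s\neq z$. By Lemma 4, $f_s$ is a function of $D_s\cup Pa(D_s)$, which gives one direction. Conversely, suppose this set contains some $b\in B\cup\{z\}$. Take a bidirected path in $D_s$ from $s$ to $b$ if $b\in D_s$. Otherwise take one from $s$ to a child of $b$, and append the edge from $b$. Every vertex after $s$ on this path precedes $s$ in the topological order.

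By (Q3), $f_s$ is the conditional of $s$ given its predecessors in $P_E$. By Lemma 5, it depends on $b$ in some model. The test in line 6 is a single conditional independence test, made in the distribution in which $s$ is truncated. Truncation faithfulness therefore gives $s\in B'$. □

The next lemma shows that a failed instrument can be removed. The intervention involved need not be identifiable in $G$. The tests have found enough about $H$ to compute it.

**Lemma 7** *Suppose $X\notin B\cup\{z\}$, and let $B$ and $B'$ be the sets described in Lemma 6. In every model of $H$, line 7 turns $P_R$ into $P_{R\setminus(B\cup B')}$.*

*Proof:* Here $e$ is directed. Let $R_j$ be $R$ without the members of $B\cup B'$ in the first $j$ layers. Then $R_{j-1}$ consists of $T_{j-1}$ and some vertices of $M\setminus B$ and $E\setminus B'$ from earlier layers. We show that step $j$ turns $P_{R_{j-1}}$ into $P_{R_j}$.

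Put $S=R_{j-1}\setminus(B\cap M_j)$, and let $m\in B\cap M_j$. Since $m\ne X$, it has no child in $A_j$. It has no child in $M\setminus B$, because such a child would be exposed. It has no child in $E\setminus B'$, by Lemma 6(iii). So $m$ has no child in $S$, and erasing $B\cap M_j$ yields $P_S$ by (Q1).

Let $\Delta$ be a C-component of $H[E_j]$ that meets $B'$. Then $\Delta$ contains $z$ or has a parent in $B\cup\{z\}$. Hence every vertex of $M$ with a bidirected edge to $\Delta$ is exposed, and no bidirected edge joins $\Delta$ to $M\setminus B$. By the construction of the layers, none joins it to $A_j\setminus\Delta$ or to an earlier $E_i$. So $\Delta$ is a C-component of $H[S]$.

Now suppose $s\in S$ and $D_s^S$ contains some $s'\in B'\cap E_j$. Then $s$ and $s'$ lie in the same such $\Delta$, so $D_s^S=D_s\supseteq D_{s'}$. Lemma 6(iii) gives $s\in B'\cap E_j$. Thus (Q4) applies to $B'\cap E_j$ and yields $P_{R_j}$. □

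**Theorem 3** *If (c) holds, **Decide-Edge** is correct in every truncation faithful model of every $H\subseteq G$. It makes at most $n^2$ conditional independence tests. Each tested distribution is obtained from $P$ by truncating each variable other than $Y$ at most once.*

*Proof:* Line 1 produces $P_{S_0}$ by (Q1). By induction using Lemmas 6 and 7, the truncations made before each round produce $P_R$ in every model of $H$. Any answer is therefore correct by Lemma 6(ii).

A round that does not stop removes $z$ from $R$, so there are at most $n$ rounds. Each makes at most $|M|+|E|+1\le n$ tests. In a tested distribution, each variable of $V\setminus R$ has been truncated once, each variable of $E$ at most once, and no other variable at all. □

This completes the proof of Theorem 2.

## 6 Edges Known to Be Present

A valid diagram only records which edges are absent. Suppose we also know that the edges of some $K\subseteq G-e$ are present. Generic identification given $(K,G)$ is Definition 1 with $H$ restricted to $K\subseteq H\subseteq G$. Hardness of a related problem, orienting edges of ancestral graphs under background knowledge, is proved in [Wang and Zhou, 2026].

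**Theorem 4** *Deciding whether a directed edge is generically identified given $(K,G)$ is coNP-hard, even for binary variables.*

*Proof:* Take a CNF formula in which no clause mentions a variable twice. Create vertices $X,Y,z$, a triple $a_i^0,a_i^1,a_i^2$ for each variable $x_i$, and a pair $w_j,b_j$ for each clause $j$. Let $A$ be the union of the triples. The graph $K$ has these edges:

- $X\leftrightarrow Y$, and $a\to Y$ for all $a\in A$;
- $X\leftrightarrow a_i^0$ and $a_i^2\leftrightarrow z$ for all $i$;
- $X\leftrightarrow w_j$, $b_j\to w_j$ and $b_j\leftrightarrow Y$ for all $j$;
- $w_j\leftrightarrow a_i^0$ and $a_i^1\leftrightarrow b_j$ if clause $j$ contains $x_i$;
- $w_j\leftrightarrow a_i^1$ and $a_i^2\leftrightarrow b_j$ if clause $j$ contains $\neg x_i$.

To obtain $G$, add $e=(X\to Y)$ and the *literal edges*: $a_i^0\leftrightarrow a_i^1$ for $x_i$, and $a_i^1\leftrightarrow a_i^2$ for $\neg x_i$. We show that $e$ is generically identified exactly when the formula is unsatisfiable.

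*Suppose the formula is unsatisfiable.* Almost every model is faithful in the ordinary sense [Meek, 1995]. Declare $e$ absent exactly when one of the pairs $(v,Z)=(z,A)$ or $(w_j,A\cup\{b_j\})$ has $v$ independent of $Y$, but dependent on $X$, given $Z$. If $e$ is present this cannot happen, since $e$ extends an open path from $v$ to $X$.

Let $e$ be absent. If both literal edges of some triple are present, the pair $(z,A)$ qualifies. Otherwise the literal edges define a partial assignment, so some clause $j$ has none of its literal edges present. In the ancestral set $A\cup\{w_j,b_j,Y\}$, the vertices $w_j$ and $Y$ are then childless and lie in different C-components. By (Q1) and (Q2), they are independent given the rest of that set. Since $w_j$ is adjacent to $X$, this pair qualifies.

*Suppose the formula is satisfiable.* Let $H_0$ be $K$ together with the literal edges of a satisfying assignment. By Lemma 2, it suffices to show that if $C$ spans $I$ in $H_0+e$, then $I\in\mathcal A(H_0)$. We may assume $Y\in C$. Let $C'$ be the C-component of $Y$ in the graph that $H_0$ induces on
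$$\bigl(C\cup A\cup\{b_j:w_j\in C\}\bigr)\setminus\{X\}.$$

Every $b_j$ in this set lies in $C'$. So does every $w_j\in C$, through a true literal of its clause. If $z\in C$, follow a bidirected path in $C$ from $z$ to $Y$. It first enters a triple. It cannot leave that triple for $X$, since this needs both literal edges. So it leaves for some $w_j$ or $b_j$, and $z\in C'$.

As $A\subseteq Pa(Y)$, we get $I\setminus\{X\}\subseteq C'\cup Pa(C')$. A sink of $C'$ is neither in $A$ nor a $b_j$ with $w_j\in C$, so it is a sink of $C$. Thus, in $H_0$, the set $C'$ spans $I\setminus\{X\}$, and $C'\cup\{X\}$ spans $I\cup\{X\}$. One of these two spanned sets is $I$. □

## Conclusion

A directed edge $X\to Y$ of a valid diagram is generically identified exactly when $X$ lies outside the core. Testing the endpoints for a dormant independence covers the first step of the computation of the core. The later steps correspond to candidate instruments, each of which either decides the edge or can be removed. Truncations suffice for all of this, with at most $n^2$ tests. Unless P = NP, no polynomial-time criterion extends to arbitrary knowledge of present edges.

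These results assume finite state spaces and exact tests. We have not determined the sample size the algorithm needs. Nor have we characterized the edges identified when only identifiable faithfulness is assumed.
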